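\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pr}{\mathbb P}
\newcommand{\qr}{\mathbb Q}
\newcommand{\esp}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\var}{\mathrm{var}}
\newcommand{\e}{\mathrm e}

\begin{document}

\title{A types theorem for a summand given an extreme sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $X=U+V$, with $U$ and $V$ independent. We determine the possible
  nondegenerate limits of the conditional law of $(U-m(X))/a(X)$ given that $X$
  is large. No regularity is required of the laws of $U$ and $V$. The
  normalizing functions are assumed not to oscillate: $a(x)$, $m(x)+wa(x)$ and
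  $x-m(x)-wa(x)$ must be eventually monotone for each real $w$. Then either one
  summand converges without normalization, or the limit is a two-point, normal,
  gamma (possibly reflected) or beta law. All these cases occur. If both
  summands are unbounded above and have all positive exponential moments, a
  continuous limit must be normal. As a consequence, with no regularity
  assumption at all, a nondegenerate limit of $U/X$ given $X>t$, $t\to\infty$,
  is a Bernoulli or a beta law. We also treat two linear forms in any number of
  independent factors, when $m$ is linear with a slope distinct from the ratios
  of the loadings and $a'\to0$. The limit is then normal, and $a$ is determined
  by the Laplace transforms of the factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a pair of random variables $(X,Y)$, and suppose that $Y$ must be
described when $X$ takes a value so large that it is seldom or never observed.
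The conditional extreme value (CEV) model of \cite{HT} and \cite{HR} postulates
functions $m$, $a$, $\psi$ and a distribution function $F$ with nondegenerate
marginals for which
\begin{gather} \label{eq:cev}
  \pr\left( \frac{X-t}{\psi(t)} \le x \,,\ \frac{Y-m(t)}{a(t)} \le y \ \Big|\
    X>t\right) \to F(x,y)
\end{gather}
weakly, as $t$ increases to the right endpoint of $X$.

In one dimension, the three types theorem reduces extrapolation to a parametric
problem. There is no such theorem for~(\ref{eq:cev}), since independent pairs
show that the second marginal of $F$ may be any law. \cite{FS08}, who
constructed estimators of $F$, $m$ and $a$, concluded that the model has to be
studied one class of distributions at a time. To extrapolate beyond the data
they assumed that $F$ is a product, that its second marginal is known
(typically normal), and that
\begin{gather} \label{eq:fs}
  m(x)=\rho x \;, \qquad a(x)=\sigma\sqrt{x\psi(x)} \;.
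\end{gather}
These properties are borrowed from elliptical and nearly elliptical laws; see
\cite{Berman}, \cite{BE} and \cite{FS10}.

We prove a types theorem for a class defined by independence instead of
geometry:
\begin{gather} \label{eq:model}
  X=U+V\;, \qquad Y=U\;, \qquad \text{$U$ and $V$ independent.}
\end{gather}
This is the model of a signal observed with noise, of a location parameter and
its posterior law, and of one loss in a total. Up to a linear change of $Y$, it
is also the model of two returns driven by two independent factors.

Most of what is known about~(\ref{eq:model}) consists of sufficient conditions
for one particular behavior. \cite{Dawid} and \cite{OHagan} gave conditions
under which an extreme observation is attributed entirely to one summand. For
regularly varying summands with comparable tails, either one may cause the
large value; see \cite{BK} for a recent treatment of linear models. Normal
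limits were obtained for smooth light-tailed densities by \cite{MI} and
\cite{BKR93}, and \cite{Lehtomaa} studied the share $U/X$ under convexity
assumptions on the log-density. The closest work, and the only classification
of limits that we know of, is that of \cite{BKR99,BKR03}. They proved that a
natural exponential family can converge in type only to a normal or a gamma
law. This settles the case where $V$ is exactly normal and one conditions on
$X=t$, because the conditional laws of $U$ then form an exponential family.

Here both laws are arbitrary. They need not have densities, moments or regular
tails, and $X$ need not belong to a domain of attraction. Besides the existence
of a limit, we only ask that the normalizing functions do not oscillate
(Assumption~\ref{hypo:mono}). Theorem~\ref{theo:main} shows that there are then
five possibilities: one summand converges without normalization, or the limit
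is a two-point, normal, gamma or beta law. Gamma and beta limits force a form
of regular variation. Hence, when both summands are unbounded above and have all
positive exponential moments, the normal law is the only possible continuous
limit. For a linear centering and a scale with $a'\to0$,
Theorem~\ref{theo:factors} gives normality for any number of factors, provided
that the slope differs from the loadings. If moreover there are two factors,
$a$ is monotone and $X$ has a Weibull-type tail with index $\beta>1$, the form
of $a$ in~(\ref{eq:fs}) follows from that of~$m$.

The method is exponential tilting. It preserves the independence of $U$ and
$V$, and it makes the residual nearly independent of $X$. We are thus led to
pairs $(U,V)$ which have both independence properties exactly. These pairs do
not give the answer directly, because some of them have residual laws outside
the four parametric families (Remark~\ref{rem:loggamma}). The main work is to
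prove compactness without any regularity, and then to find which exact pairs
can recur as the tilting parameter increases.

Section~\ref{sec:assump} contains the assumptions and the tools. The
classification, its consequences and examples are given in
Section~\ref{sec:main}. Section~\ref{sec:linear} deals with a linear centering
and several factors. All proofs are in Section~\ref{sec:proofs}.

\section{Assumptions and preliminary results}
\label{sec:assump}

Let $x^*\le\infty$ be the right endpoint of $X$. We assume throughout that
$\pr(X=x^*)=0$, and ``eventually'' means on some interval $(t_0,x^*)$. Weak
convergence is denoted by $\Rightarrow$. Two laws have the same type if they
differ by an increasing affine map.

\begin{hypo} \label{hypo:conv}
  There are measurable functions $m$ and $a>0$ and a nondegenerate law $\Psi$
  on $\Rset$ such that the residual $W=(Y-m(X))/a(X)$ satisfies
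  \[
  \pr(W\in\cdot\mid X>t) \Rightarrow \Psi \;, \qquad t\uparrow x^* \;.
  \]
\end{hypo}

\begin{rem}
  Convergence of the law of $W$ given $X=t$, as in \cite{HT} or in the Bayesian
  literature, implies Assumption~\ref{hypo:conv} by averaging. The residual
  also converges in the CEV model of \citet[Proposition~1 and Section~4]{HR},
  and $\Psi$ is then nondegenerate unless $F$ is carried by the graph of a
  function. If $F$ is a product, $\Psi$ is its second marginal.
\end{rem}

For real $w$, define
\[
u_w(x)=m(x)+wa(x)\;, \qquad v_w(x)=x-u_w(x)\;.
\]
In the model~(\ref{eq:model}) we have $U=u_W(X)$ and $V=v_W(X)$, so these are
the approximate conditional quantile curves of the two summands.

\begin{hypo} \label{hypo:mono}
  The function $a$ is eventually monotone, and so are $u_w$ and $v_w$ for each
  $w\in\Rset$. The threshold and the direction of monotonicity may depend on
  the function.
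\end{hypo}

\begin{rem}
  When $x^*=\infty$, Assumption~\ref{hypo:mono} holds for all $m$ and $a$ built
  from $x$ and constants by arithmetic operations, exponentials and logarithms
  \citep{Hardy}. This covers the usual choice $m(x)=\rho x$, $a(x)=x^b$. The
  assumption does not require $m(x)/x$ to converge, nor $a$ to be regularly
  varying. For log-concave summands, the exact conditional quantile curves are
  always nondecreasing \citep{Efron}.
\end{rem}

The tilt of a law $G$ on $\Rset$ is the law $G_\theta(\mathrm dx)\propto
\e^{\theta x}G(\mathrm dx)$, when it exists. Write
$M_\xi(\lambda)=\esp[\e^{\lambda\xi}]$ and
\[
\lambda^*=\sup\{\lambda\ge0: M_X(\lambda)<\infty\}\;, \qquad
\mathrm d\pr_\lambda=\e^{\lambda X}\mathrm d\pr/M_X(\lambda)\;.
\]
Independent summands of $X$ remain independent under $\pr_\lambda$, and each
has its law tilted by $\lambda$. A variable $\xi$ is called
\emph{$\lambda^*$-integrable} if $\lambda^*<\infty$ and
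$M_\xi(\lambda^*)<\infty$.

Let $\lambda_\xi=\sup\{\lambda:M_\xi(\lambda)<\infty\}$. We say that $\xi$ has
a \emph{gamma tail} of index $\alpha>0$ in either of the following cases:
\begin{itemize}
\item $\lambda_\xi<\infty$ and $x\mapsto M_\xi(\lambda_\xi-1/x)$ is regularly
  varying at infinity with index $\alpha$;
\item $\xi$ has a finite right endpoint $\xi^*$ and
  $x\mapsto\pr(\xi>\xi^*-1/x)$ is regularly varying at infinity with index
  $-\alpha$.
\end{itemize}

We shall use three known results.
\begin{description}
\item[(DS)] The Darmois--Skitovich theorem \citep[Chapter~3]{KLR}. If
  $\xi_1,\dots,\xi_d$ are independent, and two linear forms in them with
  nonzero coefficients are independent, then each $\xi_j$ is normal or
  constant.
\item[(L)] The theorem of \cite{Lukacs}. If $U$ and $V$ are independent,
  positive and nondegenerate, and $U/(U+V)$ is independent of $U+V$, then $U$
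  and $V$ are gamma variables with a common scale.
\item[(BKR)] The theorem of \cite{BKR99,BKR03}. Let $\xi$ have law $G$, with
  $\lambda_\xi=\infty$ or $M_\xi(\lambda_\xi)=\infty$. If $G_\lambda$ converges
  in type to a nondegenerate law as $\lambda\uparrow\lambda_\xi$, the limit is
  of normal, gamma or reflected gamma type. In the last two cases $\xi$ has a
  gamma tail, whose index is the shape parameter of the limit.
\end{description}

The first lemma transfers Assumption~\ref{hypo:conv} to reweighted
probabilities, under which $W$ is asymptotically independent of $X$.

\begin{lem} \label{lem:transfer}
  Let Assumption~\ref{hypo:conv} hold. Let $\mathrm d\qr_k\propto g_k(X)\mathrm
  d\pr$ be probability measures, where $g_k\ge0$ is continuous and
  nondecreasing, and suppose that $X\to x^*$ in $\qr_k$-probability. Then, for
  every bounded continuous $\varphi$,
  \begin{gather} \label{eq:indep}
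    \sup_{I} \left| \int_{\{X\in I\}} \{\varphi(W)-\Psi(\varphi)\} \,\mathrm
      d\qr_k \right| \to 0\;,
  \end{gather}
  where the supremum is over all intervals and $\Psi(\varphi)=\int\varphi\,
  \mathrm d\Psi$.
\end{lem}

If $X$ is $\lambda^*$-integrable, exponential weights do not push it to
infinity. The second lemma provides weights that do, and under which one
summand alone is large. The idea of using subadditive exponents comes from
\cite{Rudin} and \cite{FK}.

\begin{lem} \label{lem:jump}
  Let $X=\xi_1+\dots+\xi_d$ be $\lambda^*$-integrable, with independent
  summands. There are measures $\qr_k$ of the form described in
  Lemma~\ref{lem:transfer}, and weights $\pi_j\ge0$ of sum one, such that
  $\qr_k-\sum_{j:\pi_j>0}\pi_j\qr_k^j\to0$ in total variation. Under $\qr_k^j$,
  $\xi_j\to\infty$ in probability and $(\xi_i)_{i\ne j}$ has its
  $\pr_{\lambda^*}$-law.
\end{lem}

\section{Classification of the limit laws}
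\label{sec:main}

In this section $X=U+V$ and $Y=U$, where $U$ and $V$ are independent with
nondegenerate laws $G$ and $H$.

\subsection{Main result and consequences}

We say that $U$ is \emph{inert} if it is $\lambda^*$-integrable, $m$ and $a$
have finite limits with $a(\infty)>0$, and $\pr(U\in\cdot\mid X>t)\Rightarrow
G_{\lambda^*}$. The definition for $V$ is the same, with $x-m(x)$ and
$H_{\lambda^*}$. In these cases no normalization is needed, and $\Psi$ is
merely a tilt of the law of $U$ or of $-V$, up to type.

\begin{theo} \label{theo:main}
  Let Assumptions~\ref{hypo:conv} and~\ref{hypo:mono} hold.
  \begin{enumerate}[(A)]
  \item If $U$ or $V$ is $\lambda^*$-integrable, then one summand is inert or
    $\Psi$ is a two-point law.
  \item If neither is $\lambda^*$-integrable, then $\Psi$ has one of the
    following types:
    \begin{enumerate}[(i)]
    \item a two-point law;
    \item the normal law;
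    \item a gamma law with shape $\alpha$, or its reflection, and then one
      summand has a gamma tail of index $\alpha$;
    \item a beta law with parameters $\alpha_1,\alpha_2$, and then both summands
      have gamma tails, with indices $\alpha_1$ and $\alpha_2$ in some order.
    \end{enumerate}
  \end{enumerate}
\end{theo}

If $X$ is heavy-tailed, that is if $\lambda^*=0$, part (A) applies. At the
other end of the scale, part (B) immediately gives the following result.

\begin{coro} \label{coro:light}
  Let Assumptions~\ref{hypo:conv} and~\ref{hypo:mono} hold. Suppose that $U$
  and $V$ are unbounded above and that $M_X(\lambda)<\infty$ for all
  $\lambda>0$. If the support of $\Psi$ has at least three points, in
  particular if $\Psi$ is continuous, then $\Psi$ is normal.
\end{coro}

The Kolmogorov--Smirnov test of normality of \cite{FS08} therefore tests a
necessary consequence of this model, whatever the laws of the two light-tailed
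factors.

For the share of a summand in the sum, Assumption~\ref{hypo:mono} is automatic.
We obtain a version of Lukacs' theorem in which only the tail is observed.

\begin{coro} \label{coro:share}
  Suppose that $x^*=\infty$ and that the law of $U/X$ given $X>t$ converges to
  a nondegenerate law $\Psi$. Then $\Psi$ is a Bernoulli law on $\{0,1\}$ or a
  beta law on $[0,1]$. In the second case $0<\lambda^*<\infty$ and both
  summands have gamma tails.
\end{coro}

\begin{coro} \label{coro:iid}
  Let $X$ be the sum of $d\ge2$ i.i.d.\ variables and let $Y$ be the first of
  them. Under Assumptions~\ref{hypo:conv} and~\ref{hypo:mono}, $\Psi$ is a
  two-point law, a normal law, or of beta type with parameters $\alpha$ and
  $(d-1)\alpha$ in some order.
\end{coro}

\subsection{Examples}

Every type occurs, with normalizations that satisfy
Assumption~\ref{hypo:mono}.
\begin{itemize}
\item If $U$ is arbitrary, and $V\ge0$ has a slowly varying tail with
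  $\pr(U>x)=o(\pr(V>x))$, then $U$ is inert and $\Psi=G$.
\item If $U,V\ge0$, $\pr(U>x)\sim \pi/x$ and $\pr(V>x)\sim(1-\pi)/x$ with
  $0<\pi<1$, then $U/X$ has a Bernoulli limit with parameter $\pi$.
\item Normal summands give the normal law. Gamma summands with a common scale
  give every beta law.
\item Let $-U$ be standard gamma with shape $\alpha$ and let $V$ be standard
  normal. Given $X=x$, the density of $-U$ is proportional to
  $y^{\alpha-1}\e^{-(1+x)y-y^2/2}$. Thus $m=0$ and $a(x)=1/x$ give the reflected
  gamma law. Exchanging $U$ and $V$ gives the gamma law.
\end{itemize}

\begin{rem}
  Assumption~\ref{hypo:mono} cannot be deleted from Theorem~\ref{theo:main}.
  Take $U$ and $V$ standard normal, $a=1$ and $m(x)=x/2+\sin(x^3)$. Given
  $X>t$, the phase $X^3$ is asymptotically uniform modulo $2\pi$, so
  Assumption~\ref{hypo:conv} holds with the convolution of a normal and an
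  arcsine law. We do not know whether Assumption~\ref{hypo:mono} can be dropped
  when~(\ref{eq:cev}) itself holds. Note also that the theorem identifies a
  limit when there is one. It does not assert that a limit exists.
\end{rem}

\begin{rem} \label{rem:loggamma}
  Let $\Gamma_1,\Gamma_2$ be independent standard gamma variables,
  $U=-\log\Gamma_1$ and $V=\log\Gamma_2$. Then
  $U=\log(1+\e^X)-\log(\Gamma_1+\Gamma_2)$, and the last term is exactly
  independent of $X$. Such pairs are known in the theory of additive noise
  models \citep{ZH}. Here $\Psi$ is a reflected log-gamma law and $V$ is inert.
  By Theorem~\ref{theo:main}, under Assumption~\ref{hypo:mono} this law can
  appear only through an inert summand.
\end{rem}

\section{Case of a linear centering}
\label{sec:linear}

We now take $m(x)=\rho x$, as in~(\ref{eq:fs}), and allow any number of
factors. Let $\xi_1,\dots,\xi_d$ be independent, and let
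\[
X=\xi_1+\dots+\xi_d\;, \qquad Y=c_1\xi_1+\dots+c_d\xi_d\;.
\]
Any linear model in which every factor enters $X$ has this form after rescaling
the factors. Write $K_j=\log M_{\xi_j}$ and $K=\sum_jK_j$.

\begin{theo} \label{theo:factors}
  Let $x^*=\infty$, and let Assumption~\ref{hypo:conv} hold with $m(x)=\rho x$,
  $\rho\notin\{c_1,\dots,c_d\}$, and with a function $a$ that is eventually
  differentiable and satisfies $a'(x)\to0$. Then $X$ is not
  $\lambda^*$-integrable and $\Psi$ is normal. Moreover, as
  $\lambda\uparrow\lambda^*$,
  \begin{gather} \label{eq:saddle}
    \var(\Psi)\,a^2(K'(\lambda)) \sim \sum_{j=1}^d(c_j-\rho)^2K_j''(\lambda)\;,
    \qquad \sum_{j=1}^d(c_j-\rho)K_j''(\lambda)=o(K''(\lambda))\;.
  \end{gather}
\end{theo}

The condition on $a$ covers every regularly varying $a(x)=o(x)$, since $a$ may
be replaced by a smooth equivalent. For the Weibull-type tails used in the
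semiparametric procedure of \cite{FS08}, the scale can be computed.

\begin{coro} \label{coro:weibull}
  In addition to the assumptions of Theorem~\ref{theo:factors}, let $a$ be
  eventually monotone and let $-\log\pr(X>x)\sim cx^\beta$, with $c>0$ and
  $\beta>1$. Put $\psi(x)=x^{1-\beta}/(c\beta)$. Then $a(x)/\sqrt{x\psi(x)}$ is
  eventually bounded away from zero and infinity. If $d=2$ and $\var(\Psi)=1$,
  then
  \[
  a(x)\sim\sigma\sqrt{x\psi(x)}\;, \qquad
  \sigma^2=\frac{(c_1-\rho)(\rho-c_2)}{\beta-1}\;.
  \]
\end{coro}

\section{Proofs}
\label{sec:proofs}

We pass to subsequences without changing notation. A family of laws is called
shift-tight if it is tight after suitable translations.

\subsection{The preliminary lemmas and part (A)}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
  Let $h=\varphi(W)-\Psi(\varphi)$ and $\epsilon>0$. Choose $t_0<x^*$ such that
  $|\esp[h\mathbf 1_{\{X>t\}}]|\le\epsilon\pr(X>t)$ for $t\ge t_0$. The function
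  $g_k\mathbf 1_{(t,\infty)}$ is a positive mixture of the indicators $\mathbf
  1_{(s,\infty)}$, $s\ge t$. Hence $|\int_{\{X>t\}}h\,\mathrm
  d\qr_k|\le\epsilon$ for $t\ge t_0$. For $t<t_0$ the bound increases by at most
  $2\|\varphi\|_\infty\qr_k(X\le t_0)=o(1)$. Other intervals are obtained by
  differences and monotone limits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
  In this proof, probabilities and expectations refer to $\pr_{\lambda^*}$. For
  each $k$, some $\e^{\xi_j/k^2}$ has infinite mean. We can therefore choose
  $L$ so that the function $g(x)=\exp\{k^{-2}\min(x_+,L)\}-1$ satisfies
  $\sum_j\esp[g(\xi_j)]=1/k$. Since $1+g(X)\le\prod_j(1+g(\xi_j))$, we have
  \begin{gather} \label{eq:upper}
    \esp[g(X)]\le\e^{1/k}-1=1/k+o(1/k)\;.
  \end{gather}
  The events $A_j=\{\xi_j>\sqrt k,\ \sum_{i\ne j}|\xi_i|\le\sqrt k\}$ are
  disjoint. With $\eta=k^{-3/2}$,
  \begin{gather*}
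    g(X)\ge\e^{-\eta}\sum_jg(\xi_j)\mathbf 1_{A_j}-\eta\;,\\
    \esp[g(\xi_j)\mathbf 1_{A_j^c}]\le\e^\eta-1+k^{-1}\pr\Big(\sum_{i\ne
      j}|\xi_i|>\sqrt k\Big)=o(1/k)\;.
  \end{gather*}
  Together with~(\ref{eq:upper}), this gives
  $\esp|g(X)-\sum_jg(\xi_j)|=o(1/k)$. Along a subsequence,
  $k\esp[g(\xi_j)]\to\pi_j$. Let $\qr_k$ and $\qr_k^j$ have densities
  proportional to $g(X)$ and $g(\xi_j)$ with respect to $\pr_{\lambda^*}$. If
  $\pi_j>0$, then $\qr_k^j(\xi_j\le\sqrt k)=O(k\eta)\to0$. Finally, the weight
  $g(x)\e^{\lambda^*x}$ is continuous and nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}, part (A)]
  Here $x^*=\infty$. If both summands are $\lambda^*$-integrable, take $\qr_k$
  from Lemma~\ref{lem:jump}. If only one is, take $\qr_k=\pr_{\lambda_k}$ with
  $\lambda_k\uparrow\lambda^*$; the law of that summand converges in total
  variation, and the other summand tends to infinity. In all cases $\qr_k$ is
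  asymptotically a mixture of two components under which $X\to\infty$. Under
  the first, of weight $\pi\in[0,1]$, $U$ has law $G_{\lambda^*}$. Under the
  second, $V$ has law $H_{\lambda^*}$. By Lemma~\ref{lem:transfer},
  $W\Rightarrow\Psi$ under $\qr_k$. The limits $u_w(\infty)$ and $v_w(\infty)$
  exist in $[-\infty,\infty]$, and
  \[
  \{W\le w\}=\{U\le u_w(X)\}=\{V\ge v_w(X)\}\;.
  \]

  Suppose that $u_w(\infty)$ is finite for two values of $w$. Then $m$ and $a$
  have finite limits and $v_w(\infty)=\infty$ for all $w$. So $W\to\infty$ under
  the second component, which forces $\pi=1$. It follows that $G_{\lambda^*}$ is
  the image of $\Psi$ under $w\mapsto m(\infty)+a(\infty)w$. Hence $a(\infty)>0$
  and, by Assumption~\ref{hypo:conv}, $U$ is inert. Likewise, $V$ is inert if
  $v_w(\infty)$ is finite for two values of $w$.

  In the remaining case, there are $w_1,w_2\in[-\infty,\infty]$ such that
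  $u_w(\infty)$ passes from $-\infty$ to $\infty$ at $w_1$, and $v_w(\infty)$
  passes from $\infty$ to $-\infty$ at $w_2$. Therefore
  \begin{gather} \label{eq:twopoint}
    \Psi=\pi\delta_{w_1}+(1-\pi)\delta_{w_2}\;,
  \end{gather}
  which is a two-point law.
\end{proof}

\subsection{Compactness}
\label{sec:compact}

Until the end of the proof of Theorem~\ref{theo:main}, neither summand is
$\lambda^*$-integrable. Then $\lambda^*>0$, and $U$, $V$, $X$ tend to their
right endpoints in $\pr_\lambda$-probability as $\lambda\uparrow\lambda^*$.

Let $w_-<w_+$ be the endpoints, possibly infinite, of the support of $\Psi$. If
both are finite, we arrange by a change of type that $w_-=0$ and $w_+=1$. The
set of $w$ such that $u_w$ and $v_w$ are eventually nondecreasing is an
interval. Let $J$ be its interior. Then
\begin{gather} \label{eq:J}
  (w_-,w_+)\subset J\;.
\end{gather}
Indeed, suppose that $w_-<w<w_+$ and that $u_w$ is eventually nonincreasing.
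Since $\pr(U>u_w(X)\mid X>t)>0$ for $t$ near $x^*$, the function $u_w$ is
eventually bounded by a constant smaller than the right endpoint of $U$. Hence
$\pr_\lambda(W<w)\to0$, which contradicts Lemma~\ref{lem:transfer}. The argument
for $v_w$ is the same.

By~(\ref{eq:J}), $\Psi$ is a two-point law if $\Psi(J)=0$. \emph{We assume from
  now on that $\Psi(J)>0$, and prove that (ii), (iii) or (iv) holds.}

A \emph{configuration} $C$ consists of two independent variables $U,V$ and two
functions $m,a$, with $a(X)>0$ almost surely, where $X=U+V$. We define $W$,
$u_w$ and $v_w$ as before, and $(U',V',X',W')$ denotes an independent copy. Let
$D(C)=\{\theta:M_X(\theta)<\infty\}$. For $\theta\in D(C)$, the configuration
$C_\theta$ is obtained by tilting both laws by $\theta$.

To \emph{normalize} a configuration is to translate $U$ and $V$, multiply them
by a common positive constant, and change $m$ and $a$ accordingly, so that $W$
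is unchanged. We may also exchange $U$ and $V$, or change the signs of both.
These two operations reflect $\Psi$ and $J$, and the second reverses the
direction of monotonicity of $a$. Convergence of configurations means
convergence in law of $(U,V,m(X),a(X))$.

A sequence of configurations $C^k$, with probability measures $\qr_k$, is
\emph{admissible} if~(\ref{eq:indep}) holds and there are intervals $I_k$ such
that:
\begin{itemize}
\item $\qr_k(X\in I_k)\to1$, and $a$ is positive and monotone on $I_k$;
\item for each $w\in J$ and all large $k$, $u_w$ and $v_w$ are nondecreasing on
  $I_k$.
\end{itemize}
A configuration is \emph{exact} if $W$ has law $\Psi$ and is independent of $X$,
$a\ge0$ is monotone on $\Rset$, and $u_w,v_w$ are nondecreasing on $\Rset$ for
all $w\in J$.

Tilts of an exact configuration are exact, and a sequence of exact
configurations is admissible. Let $C(\lambda)$ be the original configuration
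under $\pr_\lambda$. By Lemma~\ref{lem:transfer}, $C(\lambda_k)$ is admissible
whenever $\lambda_k\to\lambda^*$ from below.

Two elementary facts will be used repeatedly.
\begin{description}
\item[(F1)] Where $u_w,v_w,u_{w'},v_{w'}$ are nondecreasing, $u_w$, $u_{w'}$
  and their difference $(w-w')a$ are 1-Lipschitz.
\item[(F2)] If $U$ is independent of $V$ and also of $U+V$, then $U$ is
  constant. Indeed, writing $V=(U+V)-U$ gives $\hat H=|\hat G|^2\hat H$ for the
  characteristic functions, so $|\hat G|=1$ near zero.
\end{description}
In an exact configuration $U$ and $V$ are nondegenerate, so by (F2) neither is
independent of~$X$.

To compare the spreads of the summands, define
\[
p(C)=\esp\left[\frac{a(X)+|V-V'|}{2a(X)+|U-U'|+|V-V'|}\right]\in(0,1)\;.
\]
This number is invariant under normalization. Since tilting is continuous in
total variation, $p(C_\theta)$ is continuous in $\theta$.

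\begin{prop} \label{prop:tri}
  Every admissible sequence has a subsequence which, suitably normalized, falls
  in one of three cases.
  \begin{description}
  \item[(U)] In probability, $m(X)\to0$, $a(X)\to1$ and $|V-V'|\to\infty$. Then
    $U\Rightarrow\Psi$ and $p\to1$.
  \item[(V)] In probability, $X-m(X)\to0$, $a(X)\to1$ and $|U-U'|\to\infty$.
    Then $-V\Rightarrow\Psi$ and $p\to0$.
  \item[(E)] The sequence converges to an exact configuration $C$, in which $a$
    has the same direction of monotonicity. Then $p\to p(C)\in(0,1)$.
  \end{description}
\end{prop}

\begin{proof}
  We omit the index $k$ where possible and write $\pr$ for $\qr_k$. Replacing
  $m$ by some $u_w$, we may assume in this proof that $0$ belongs to $J$ and to
  the support of $\Psi$. Choose $\delta>0$ with $\pm2\delta\in J$, and let
  $c=\Psi((-\delta,\delta))>0$. Let $q$ be the quantile function of $X$. For
  each $t\in(0,1)$, $q(t)\in I_k$ for large $k$.

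  \emph{Step 1: after rescaling, $\log a(X)$ is tight.} By a change of signs we
  may suppose that $a$ is nondecreasing. We claim that
  $a(q(t+\epsilon))/a(q(t))$ is bounded in $k$ whenever $0<t<t+2\epsilon<1$ and
  $\epsilon<ct^2/4$. This suffices, because finitely many such steps cover any
  compact subinterval of $(0,1)$.

  If the claim fails, normalize so that $q(t)=0$, $m(0)=0$ and
  $a(q(t+\epsilon))=1$, with $a(0)\to0$. Let $s=q(t+2\epsilon)$ and
  $A=[\delta/2,s-\delta/2]$. If $q(t+\epsilon)\le X\le s$ and $|W|<\delta$, then
  for large $k$
  \[
  U\ge u_{-2\delta}(X)+\delta a(X)\ge-2\delta a(0)+\delta\ge\delta/2\;.
  \]
  In the same way, $V\ge v_{2\delta}(X)+\delta a(X)\ge\delta/2$. Both summands
  then lie in $A$, and~(\ref{eq:indep}) yields
  \[
  \pr(U\in A)\pr(V\in A)\ge c\epsilon-o(1)\;.
  \]
  On the event $\{X\le0,\ X\in I_k\}$, we have $\max(U,V)\le a(0)|W|$, and this
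  bound tends to zero in probability. Hence $\pr(V\le\delta/4)\ge t-o(1)$, and
  \[
  \pr(U\in A)\pr(V\le\delta/4)\le\pr(0<X<s)+o(1)\le2\epsilon+o(1)\;.
  \]
  The same bounds hold with $U$ and $V$ exchanged. Thus
  $c\epsilon\le4\epsilon^2/t^2$, a contradiction.

  Normalize now so that $\log a(X)$ is tight, $q(1/2)=0$ and $m(0)=0$.

  \emph{Step 2: one summand is tight.} The variable $T=a(X)|W|+a(X')|W'|$ is
  tight. Suppose that $X,X'\in I_k$. If $X\le X'$, then $U-U'\le T$, because
  $u_0$ is nondecreasing. If $X\ge X'$, then $V'-V\le T$, because $v_0$ is
  nondecreasing. By independence and symmetry, for $r>0$,
  \[
  \tfrac14\pr(|U-U'|>r)\pr(|V-V'|>r)\le\pr(T>r)+o(1)\;.
  \]
  Along a subsequence, $|U-U'|$ and $|V-V'|$ converge in law in $[0,\infty]$,
  and one of the limits must be almost surely finite. Say that $U-U'$ is tight.
  Then $m(X)-m(X')$ is tight. Each of the events $\{m(X)\le0\}$ and
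  $\{m(X)\ge0\}$ has probability at least $1/2-o(1)$, so $m(X)$ and $U$ are
  tight.

  If $V-V'$ is tight as well, so is $V$. Extend $m$ and $a$ from $I_k$ to
  $\Rset$ continuously by constants, which preserves the monotonicity
  properties. The values $a(0)$ are bounded, because $a$ is monotone and $a(X)$
  is tight. By (F1) and Ascoli's theorem, $m$ and $a$ converge locally uniformly
  along a subsequence on which $(U,V)$ converges in law. In the limit, $a(X)>0$
  by Step~1, and $W$ has law $\Psi$ and is independent of $X$
  by~(\ref{eq:indep}). This is case (E).

  \emph{Step 3: $U$ is tight and $V-V'$ is not.} There are then $0<t_1<t_2<1$
  with $q(t_2)-q(t_1)\to\infty$. Cut $(q(t_1),q(t_2))$ into equal pieces whose
  number and length both tend to infinity, and let $s_k$ be the midpoint of the
  least probable piece. Then $|X-s_k|\to\infty$ in probability and $t_1\le
  \pr(X\le s_k)\le t_2$. The events $\{X\le s_k\}$ and $\{V\le s_k\}$ differ by
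  an event of vanishing probability. Hence $U$ has the same limit law given
  $X\le s_k$ and given $X>s_k$.

  Let $(M_-,A_-)$ and $(M_+,A_+)$ be limits in law of $(m(X),a(X))$ under these
  two conditionings. Since $m$ and $a$ are monotone,~(\ref{eq:indep}) shows that
  the two limit laws of $U$ are those of $M_\pm+A_\pm W$, where $W$ has law
  $\Psi$ and is independent of $(M_\pm,A_\pm)$. By monotonicity and tightness,
  we may assume that $(m(s_k),a(s_k))\to(m_0,a_0)\in\Rset\times(0,\infty)$. The
  monotonicity of $u_w$ for $w\in J$, together with~(\ref{eq:J}), gives
  \[
  M_-+A_-W\le m_0+a_0W\le M_++A_+W \quad\text{almost surely.}
  \]
  The outer terms have the same law, so both inequalities are equalities. As $W$
  is nondegenerate, $M_\pm=m_0$ and $A_\pm=a_0$. After a new normalization,
  $m(X)\to0$, $a(X)\to1$ and $U-W\to0$ in probability.

  Suppose that $|V-V'|$ does not tend to infinity in probability. Then, for some
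  constants $b_k$, the law of $V-b_k$ converges vaguely to a positive multiple
  of the law of a variable $\bar V$. The law of $(U,X-b_k)$ converges vaguely to
  the same multiple of the law of $(\bar U,\bar U+\bar V)$, where $\bar U$ has
  law $\Psi$ and is independent of $\bar V$. By~(\ref{eq:indep}) this limit is a
  product measure, contrary to (F2). We are therefore in case (U). Exchanging
  the summands gives case (V).
\end{proof}

\subsection{Passing to the limit in the tilts}

Weak convergence is not in general preserved by tilting, since a small and
remote mass may take over. The next lemma excludes this. It is in the spirit of
the convergence of Laplace transforms proved by \cite{BKR99}.

\begin{lem} \label{lem:tilt}
  Let $R^k\Rightarrow R$ be laws on $\Rset$ with Laplace transforms $L_k$ and
  $L$, and let $\Theta_k\ni0$ be intervals on which $L_k$ is finite. Assume that
  the tilts $R^k_{\theta_k}$, $\theta_k\in\Theta_k$, are shift-tight along every
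  subsequence on which $\theta_k$ and $L_k(\theta_k)$ are bounded. Let
  $L(\theta)<\infty$.
  \begin{enumerate}[(a)]
  \item If $\theta_k\in\Theta_k$ and $\theta_k\to\theta$, then
    $L_k(\theta_k)\to L(\theta)$, hence $R^k_{\theta_k}\Rightarrow R_\theta$.
  \item If infinitely many $\Theta_k$ contain a fixed right (left) neighborhood
    of $\theta$, then $L$ is finite on a right (left) neighborhood of $\theta$.
  \end{enumerate}
\end{lem}

\begin{proof}
  By Fatou's lemma, $\liminf L_k(\theta_k)\ge L(\theta)$. Suppose that
  $L_k(\theta_k)\ge L(\theta)/c$ along a subsequence, with $0<c<1$. By the
  intermediate value theorem, $L_k(r_k\theta_k)=L(r_k\theta)/c$ for some
  $r_k\in[0,1]$, and we may assume that $r_k\to r$. Then $R^k_{r_k\theta_k}$
  converges vaguely to $cR_{r\theta}$. But a vague limit of a shift-tight
  sequence has mass zero or one. This proves (a).

  If $L$ were infinite to the right of $\theta$, Fatou's lemma would give
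  $L_k(\theta')\to\infty$ for every $\theta'>\theta$. A sequence $\theta_k$
  decreasing slowly to $\theta$ would contradict (a). The left side is similar.
\end{proof}

Let $C$ be exact. We call it \emph{balanced} if $D(C)$ is open and
$p(C_\theta)$ is bounded away from $0$ and $1$ on $D(C)$. We call it a
\emph{left $p_0$-ray} if $D(C)$ does not contain its infimum and
$p(C_\theta)\ge p_0$ for all $\theta\le0$ in $D(C)$. A \emph{right $p_0$-ray} is
defined with the supremum and $\theta\ge0$. Write $p(\lambda)=p(C(\lambda))$.

\begin{lem} \label{lem:orbits}
  Let $\lambda\uparrow\lambda^*$.
  \begin{enumerate}[(a)]
  \item If $0<\liminf p(\lambda)\le\limsup p(\lambda)<1$, every sequence
    $C(\lambda_k)$ has a subsequence which converges, after normalization, to a
    balanced configuration.
  \item If $\liminf p(\lambda)<p_0<1=\limsup p(\lambda)$, the limits of
    normalized sequences $C(\lambda_k)$ include a left $p_0$-ray and a right
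    $p_0$-ray.
  \end{enumerate}
\end{lem}

\begin{proof}
  Let $\lambda_k^-\le\lambda_k\le\lambda_k^+<\lambda^*$, with
  $\lambda_k^-\to\lambda^*$, and suppose that normalized versions $C^k$ of
  $C(\lambda_k)$ converge to an exact $C$. The tilts with parameter in
  $[\lambda_k^-,\lambda_k^+]$ become $C^k_\theta$,
  $\theta\in\Theta_k=[\theta_k^-,\theta_k^+]$. Every sequence $C^k_{\theta_k}$
  with $\theta_k\in\Theta_k$ is admissible.

  Lemma~\ref{lem:tilt} applies to the laws of $X$. Indeed, if $\theta_k$ and
  $L_k(\theta_k)$ are bounded, then in $C^k_{\theta_k}$ the vector $(U,V,\log
  a(X))$ lies in a fixed compact set with probability bounded away from zero.
  Apply Proposition~\ref{prop:tri} to any subsequence. The scaling constants
  must be bounded away from zero and infinity, and cases (U) and (V) are
  excluded. So $X$ is shift-tight. Consequently, if $\theta_k\in\Theta_k$ and
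  $\theta_k\to\theta\in D(C)$, then
  \begin{gather} \label{eq:flow}
    L_k(\theta_k)\to L(\theta)\;, \qquad C^k_{\theta_k}\to C_\theta\;, \qquad
    p(C^k_{\theta_k})\to p(C_\theta)\;.
  \end{gather}

  Call the right end \emph{remote} if no subsequence of $\theta_k^+$ converges
  to a point of $D(C)$. In that case $\liminf\theta_k^+>\theta$ for every
  $\theta\ge0$ in $D(C)$. Hence $p(C_\theta)=\lim p(C^k_\theta)$ for these
  $\theta$, and by Lemma~\ref{lem:tilt}(b), $D(C)$ does not contain its
  supremum. The same holds on the left. By~(\ref{eq:flow}), an end is remote if
  $p(\lambda_k^\pm)\to1$. It is also remote if $\pr_{\lambda_k^\pm}$ and
  $\pr_{\lambda_k}$ are asymptotically singular, since under~(\ref{eq:flow}) the
  likelihood ratio is bounded away from zero on compact sets.

  In case (a), Proposition~\ref{prop:tri} gives an exact limit of
  $C(\lambda_k)$. Under $\pr_\lambda$, $X$ tends to $x^*$, which is not an atom.
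  So both ends are asymptotically singular to $\pr_{\lambda_k}$ if $\lambda_k^-$
  tends to $\lambda^*$ slowly enough and $\lambda_k^+$ fast enough. The limit is
  balanced.

  In case (b), choose $\lambda_k^-\uparrow\lambda^*$ with $p(\lambda_k^-)\to1$,
  and let $\lambda_k=\lambda_k^+$ be the first later point at which $p=p_0$.
  Proposition~\ref{prop:tri} gives an exact limit of $C(\lambda_k)$, and it is a
  left $p_0$-ray. For a right ray, choose $\lambda_k^+\uparrow\lambda^*$ with
  $p(\lambda_k^+)\to1$, and let $\lambda_k=\lambda_k^-$ be the last earlier
  point at which $p=p_0$. These points exist for large $k$ and tend to
  $\lambda^*$, because $\liminf p(\lambda)<p_0$.
\end{proof}

\subsection{Limit laws with unbounded support}

Suppose that $\Psi$ has unbounded support. Then $J$ is unbounded, so by (F1)
the function $a$ is constant in every exact configuration. We rescale so that
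$a=1$. Thus $U=m(X)+W$, with $m$ continuous and nondecreasing. One summand is
unbounded above and the other below, so $X$ is unbounded on both sides. Since
$a=1$, only translations are needed when Proposition~\ref{prop:tri} is applied
to such configurations.

\begin{lem} \label{lem:balanced}
  If $\Psi$ has unbounded support and a balanced configuration exists, then
  $\Psi$ is normal.
\end{lem}

\begin{proof}
  Let $C$ be balanced, with summands of laws $G$ and $H$. By
  Proposition~\ref{prop:tri}, the families $G_\theta$ and $H_\theta$,
  $\theta\in D(C)$, are shift-tight, and all their limit points after
  translation are nondegenerate.

  We first show that $D(C)=\Rset$. Suppose that $\theta^+=\sup D(C)$ is finite.
  Take $\theta_k\uparrow\theta^+$ such that translates $R^k$ of the laws of $X$
  in $C_{\theta_k}$ converge. Since $\theta^+\notin D(C)$, the Laplace transform
  of $R^k$ is unbounded on $\Theta_k=[0,\theta^+-\theta_k)$. This contradicts
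  Lemma~\ref{lem:tilt}(a) at $\theta=0$. The left endpoint is treated in the
  same way.

  We now tilt the two summands by different amounts. Let $\qr_k$ have density
  proportional to
  \[
  \e^{(k+\eta_k)U}\,\e^{\eta_kV}=\e^{kW}\,\e^{km(X)+\eta_kX}\;,
  \]
  where $\eta_k$ is chosen so that $\qr_k(X>0)=1/2$. This is possible because
  $X$ is unbounded on both sides. Under $\qr_k$, $U$ is independent of $V$, and
  $W$ is independent of $X$. The summands are shift-tight, so $X$ is tight.
  Hence $(U-b_k,V+b_k)\Rightarrow(\bar U,\bar V)$ for suitable $b_k$. The limits
  are independent and nondegenerate, and $\bar U-m(\bar X)$ is independent of
  $\bar X=\bar U+\bar V$.

  Let $(r,r')$ be a limit of the unit vectors proportional to $(k,\eta_k)$, and
  let $S$ be the support of $X$ in $C$. Every point $x$ of the support of $\bar
  X$ maximizes $rm(x)+r'x$ on $S$. Otherwise, comparison with a neighborhood of
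  a better point of $S$ would show that a neighborhood of $x$ has vanishing
  $\qr_k$-probability. As $S$ is unbounded on both sides, $r\ne0$. Thus
  $m(x)=\rho x+b$ on the support of $\bar X$, for some $\rho$ and $b$, and
  $(1-\rho)\bar U-\rho\bar V$ is independent of $\bar U+\bar V$.

  By (F2), $\rho\notin\{0,1\}$. By (DS), $\bar X$ is normal, so its support is
  $\Rset$ and $m(x)=\rho x+b$ everywhere. Returning to $C$, the residual
  $W=(1-\rho)U-\rho V-b$ is independent of $U+V$. It is normal, by (DS) again.
\end{proof}

\begin{lem} \label{lem:rays}
  If $\Psi$ has unbounded support, and left and right $p_0$-rays exist for $p_0$
  arbitrarily close to one, then $\Psi$ is normal.
\end{lem}

\begin{proof}
  Suppose that $\Psi$ is not normal. Let $\Lambda$ be its log-Laplace transform
  and let $\zeta^+=\sup\{\zeta:\Lambda(\zeta)<\infty\}$. We show that left rays
  force $\zeta^+<\infty$, whereas right rays force $\zeta^+=\infty$.

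  Let $C^k$ be a left $p_k$-ray, with $p_k\to1$. Let $G^k$ be the law of its
  first summand, $\theta_k^-=\inf D(C^k)<0$ and $\Theta_k=(\theta_k^-,0]$. For
  any $\theta_k\in\Theta_k$, only case (U) of Proposition~\ref{prop:tri} can
  occur for $C^k_{\theta_k}$, so translates of $G^k_{\theta_k}$ converge to
  $\Psi$. Translate so that $G^k\Rightarrow\Psi$. Lemma~\ref{lem:tilt} then
  applies to $R^k=G^k$.

  Suppose that $\theta_k^-$ does not tend to zero. By that lemma, for all
  $\theta$ in a left neighborhood of zero, $\Psi_\theta$ exists and is a limit
  point of $G^k_\theta$, hence a translate of $\Psi$. Then $\Lambda''$ is
  constant on an interval and $\Psi$ is normal, which we have excluded. So
  $\theta_k^-\to0$. By Lemma~\ref{lem:tilt}(a), the Laplace transform of $G^k$
  is then bounded on $\Theta_k$ for large $k$. Fix such a $k$ and drop the
  index.

  We have $M_U(\theta^-)<\infty$ and $\theta^-\notin D(C)$, so
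  $M_V(\theta^-)=\infty$. As $\theta\downarrow\theta^-$, $G_\theta\Rightarrow
  G_{\theta^-}$ and $X\to-\infty$ in probability in $C_\theta$. The identity
  $U=m(X)+W$ shows that $m(-\infty)$ is finite and that $G_{\theta^-}$ is a
  translate of $\Psi$. Replace $C$ by $C_{\theta^-/2}$. Then $V$ has finite
  variance, and the law of $U$ is a translate of $\Psi_c$, with
  $c=|\theta^-|/2>0$.

  Suppose that $\zeta^+=\infty$, and reweight $C$ by $\e^{\zeta U}=\e^{\zeta
    m(X)}\e^{\zeta W}$, with $\zeta>0$. Both independence properties are
  preserved. The law of $V$ is unchanged, $\var(U)=\Lambda''(\zeta+c)$ and
  $\var(W)=\Lambda''(\zeta)$. Now $\var(W)$ is the mean square error of the best
  predictor of $U$ given $X$. It is at most that of the best linear predictor,
  which is $\{1/\var(U)+1/\var(V)\}^{-1}$. Thus
  \[
  \frac1{\Lambda''(\zeta+c)}\le\frac1{\Lambda''(\zeta)}-\frac1{\var(V)}\;,
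  \qquad\zeta>0\;.
  \]
  Iterating makes the left side negative. Hence $\zeta^+<\infty$.

  Applied to right rays, the first part of the argument yields an exact
  configuration and a number $\theta^+>0$ such that $G_{\theta^+}$ is a
  translate of $\Psi$. The Laplace transform of $U$ is then finite on
  $[0,\zeta^++\theta^+)$. As $U$ is the sum of the independent variables $m(X)$
  and $W$, so is that of $W$. This is impossible when $\zeta^+<\infty$.
\end{proof}

\subsection{Limit laws with bounded support, and part (B)}

\begin{lem} \label{lem:beta}
  Let $w_-=0$ and $w_+=1$, and let $C$ be exact with $a$ nondecreasing. Then
  $\Psi$ is a beta law, with parameters $\alpha_1,\alpha_2$ say. Let $C^\Gamma$
  be the configuration with standard gamma summands of shapes
  $\alpha_1,\alpha_2$, $m(X)=0$ and $a(X)=X$. Then $D(C)\supset(-\infty,0]$ and
  $p(C_\theta)\to p(C^\Gamma)$ as $\theta\to-\infty$. If $C$ is balanced, it
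  equals $C^\Gamma$ up to normalization.
\end{lem}

\begin{proof}
  The functions $u_0=m$, $u_1=m+a$, $v_1$ and $v_0=v_1+a$ are continuous and
  nondecreasing. Let $A$, $B$ and $S$ be the supports of $U$, $V$ and $X$. The
  two independence properties give
  \begin{gather}
    u\le u_1(u+v)\;,\quad v\le v_0(u+v) \qquad\text{for $(u,v)\in A\times B$,}
    \label{eq:supp1}\\
    u_0(x),u_1(x)\in A\;,\quad v_0(x),v_1(x)\in B \qquad\text{for $x\in S$.}
    \label{eq:supp2}
  \end{gather}
  If $B$ were unbounded below,~(\ref{eq:supp1}) would give $\sup A\le
  u_1(-\infty)$, and by~(\ref{eq:supp2}) $u_1$ would be constant on $S$. So would
  the nondecreasing functions $m$ and $a$, and $U$ would be independent of $X$.
  Hence $B$ is bounded below. So is $A$, by the same argument with $v_0$.
  Translate so that $\min A=\min B=0$.

  Taking $v=0$ in~(\ref{eq:supp1}) gives $v_1\le0$ on $A$, while $v_1(0)\ge0$
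  by~(\ref{eq:supp2}). Thus $v_1=0$ on $[0,\sup A)$. Likewise $u_0=0$ on
  $[0,\sup B)$. With $x_0=\min(\sup A,\sup B)>0$, we get
  \[
  m(x)=0\;,\quad a(x)=x\;,\qquad 0\le x<x_0\;.
  \]

  Let $\theta_k\to-\infty$. In $C_{\theta_k}$, the event $\{X<x_0\}$ has
  probability tending to one. By Proposition~\ref{prop:tri}, $\log X$ is tight
  along a subsequence after rescaling. Any limit $(\bar U,\bar V)$ has
  independent nonnegative components with a positive sum $\bar X$, and $\bar
  U/\bar X$ has law $\Psi$ and is independent of $\bar X$.

  The event $\{\bar U=0\}$ is independent of $\bar X$ and of $\bar V$. If it had
  positive probability, $\bar X$ and $\bar V$ would have the same law, so $\bar
  U$ would vanish and $\Psi$ would be degenerate. Hence $\bar U>0$, and likewise
  $\bar V>0$. By (L), $\Psi$ is a beta law and the limit is $C^\Gamma$ up to
  scale. As the sequence $\theta_k$ was arbitrary, $p(C_\theta)\to p(C^\Gamma)$.
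  If $x_0=\infty$, the argument of this paragraph applies to $C$ itself.

  It remains to show that $x_0=\infty$ when $C$ is balanced. Suppose that $\sup
  A<\infty$. Then $m+a$ is bounded on $S$, so $m$ and $a$ have finite limits at
  $\sup S$, that of $a$ being positive. Since $D(C)$ is open, $X\to\sup S$ in
  probability in $C_\theta$ as $\theta\uparrow\sup D(C)$. Since $C$ is balanced,
  a subsequence has an exact limit. In this limit $m(X)$ and $a(X)$ are
  constant, which contradicts (F2). The case $\sup B<\infty$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}, part (B)]
  If $p(\lambda)\to1$, Proposition~\ref{prop:tri} shows that $G_\lambda$
  converges in type to $\Psi$, and (BKR) gives (ii) or (iii). The case
  $p(\lambda)\to0$ is symmetric. Otherwise, after exchanging $U$ and $V$ if
  necessary, we are in case (a) or (b) of Lemma~\ref{lem:orbits}. If $\Psi$ has
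  unbounded support, it is normal by Lemmas~\ref{lem:balanced}
  and~\ref{lem:rays}.

  Let $\Psi$ have bounded support, and suppose first that $a$ is eventually
  nondecreasing. An exact limit exists, so $\Psi$ is a beta law by
  Lemma~\ref{lem:beta}. The same lemma shows that no limit is a left $p_0$-ray
  with $p_0>p(C^\Gamma)$, so we are in case (a). Every sequence $C(\lambda_k)$
  therefore has a subsequence converging to $C^\Gamma$ after normalization. Thus
  $G_\lambda$ and $H_\lambda$ converge in type to gamma laws with shapes
  $\alpha_1$ and $\alpha_2$, and (BKR) gives (iv).

  If $a$ is eventually nonincreasing, change signs in the limit configurations.
  This turns right rays into left rays, and the same argument applies, with
  reflected gamma limits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:share}]
  Take $m=0$ and $a(x)=x$ for $x>0$. Then $u_w(x)=wx$ and $v_w(x)=(1-w)x$, so
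  Assumption~\ref{hypo:mono} holds and no summand is inert. In case
  (A),~(\ref{eq:twopoint}) holds with $w_1=0$ and $w_2=1$. In case (B),
  $J=(0,1)$, so $\Psi$ is carried by $[0,1]$ by~(\ref{eq:J}). It is a Bernoulli
  law if $\Psi(J)=0$. If $\Psi(J)>0$, we have shown that (iv) holds and that
  $C(\lambda)$ converges to a gamma configuration. In that configuration
  $u_{w_-}(X)$ and $v_{w_+}(X)$ are constant, where $w_\pm$ now denote the
  endpoints before any change of type. The slopes $w_-$ and $1-w_+$ of these
  functions are unchanged by normalization, so they vanish. Finally, one summand
  is unbounded above and has a gamma tail, so $\lambda^*<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:iid}]
  By exchangeability, each of the events $\{U>t/d\}$ and $\{V>t(d-1)/d\}$ has
  probability at least $1/d$ given $X>t$. So no summand is inert. Under
  $\pr_\lambda$, $V-V'$ is distributed as a sum of $d-1$ independent copies of
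  $U-U'$. After any rescaling, one of the two is tight if and only if the other
  is. This excludes cases (U) and (V), hence (iii). In case (iv), the limit of
  $V$ is, up to translation, a sum of $d-1$ independent copies of the limit of
  $U$, which gives the ratio of the parameters.
\end{proof}

\subsection{Several factors}

\begin{proof}[Proof of Theorem~\ref{theo:factors}]
  Put $\kappa_j=c_j-\rho\ne0$, so that $a(X)W=\sum_j\kappa_j\xi_j$. Suppose that
  $X$ is $\lambda^*$-integrable. Under the measure $\qr_k^j$ of
  Lemma~\ref{lem:jump}, $a(X)W/X\to\kappa_j$. Since $a(x)=o(x)$, this gives
  $|W|\to\infty$ under $\qr_k$, contrary to Lemma~\ref{lem:transfer}. So $X$ is
  not $\lambda^*$-integrable, and $X\to\infty$ under $\pr_\lambda$. We work
  under $\pr_\lambda$, with $\lambda\uparrow\lambda^*$.

  Replace $\xi_j$ by an independent copy $\xi_j+\Delta_j$, and let $W_j$ be the
  new residual. Since $a'\to0$,
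  \[
  |\kappa_j\Delta_j|=|a(X+\Delta_j)W_j-a(X)W|\le
  a(X)(|W|+|W_j|)+o_P(1)|\Delta_j||W_j|\;.
  \]
  The residuals are tight, hence so is $\Delta_j/a(X)$. The variable
  $X'=X+\sum_j\Delta_j$ is an independent copy of $X$, and it follows that
  $a(X')/a(X)\to1$ in probability. If $s_\lambda$ is a median of $a(X)$, then
  $a(X)/s_\lambda\to1$ in probability and each $\xi_j/s_\lambda$ is shift-tight.

  Along a sequence $\lambda_k$, let $(\bar\xi_j)$ be a limit of translates of
  $(\xi_j/s_{\lambda_k})$. Its components are independent. By
  Lemma~\ref{lem:transfer}, $\sum_j\kappa_j\bar\xi_j$ is independent of
  $\sum_j\bar\xi_j$, and its law is a translate of $\Psi$. By (DS), each
  $\bar\xi_j$ is normal or constant. Hence $\Psi$ is normal, and
  \begin{gather} \label{eq:vars}
    \var(\Psi)=\sum_j\kappa_j^2\var(\bar\xi_j)\;, \qquad
    \sum_j\kappa_j\var(\bar\xi_j)=0\;.
  \end{gather}

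  We next show that the variances converge. Let $R^k$ be the law of the
  translated $X/s_{\lambda_k}$, and choose $\Theta_k$ with asymptotically
  singular ends, as in the proof of Lemma~\ref{lem:orbits}(a). Suppose that
  $\theta_k\in\Theta_k$ and $L_k(\theta_k)$ are bounded, and let
  $\lambda_k'=\lambda_k+\theta_k/s_{\lambda_k}$. The event $\{1/2\le
  a(X)/s_{\lambda_k}\le2\}$ then has $\pr_{\lambda_k'}$-probability bounded away
  from zero. So $s_{\lambda_k'}/s_{\lambda_k}$ is bounded and $R^k_{\theta_k}$
  is shift-tight. Thus Lemma~\ref{lem:tilt} applies, both ends are remote, and
  $L_k(\theta)$ converges to a finite limit for every real $\theta$.

  Now $L_k$ is the product of the Laplace transforms of the normalized factors,
  and each of these is bounded away from zero at $\theta=\pm1$ by tightness.
  Each is therefore bounded at $\pm1$, and the moments of the factors converge.
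  In particular $K_j''(\lambda_k)/s_{\lambda_k}^2\to\var(\bar\xi_j)$ and
  $X-K'(\lambda_k)=O_P(s_{\lambda_k})$. Since $a'\to0$, the second relation
  gives $a(K'(\lambda_k))\sim s_{\lambda_k}$. Every sequence has a subsequence
  of this kind, so~(\ref{eq:saddle}) follows from~(\ref{eq:vars}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:weibull}]
  Here $\lambda^*=\infty$. Kasahara's theorem \citep[Theorem~4.12.7]{BGT} gives
  $K(\lambda)\sim\sup_{x>0}(\lambda x-cx^\beta)$. By the monotone density
  theorem \citep[Theorem~1.7.2]{BGT},
  $K'(\lambda)\sim(\lambda/(c\beta))^{1/(\beta-1)}$. With $x=K'(\lambda)$, this
  reads $\lambda\sim1/\psi(x)$.

  By~(\ref{eq:saddle}), $K''$ is of the same order as the eventually monotone
  function $a^2\circ K'$. Integrating over $[\lambda/2,\lambda]$ and
  $[\lambda,2\lambda]$ shows that both are of the order of $K'(\lambda)/\lambda
  \sim x\psi(x)$. If $d=2$, then
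  \[
  \sum_j\kappa_j^2K_j''=(\kappa_1+\kappa_2)\sum_j\kappa_jK_j''
  -\kappa_1\kappa_2K''\;,
  \]
  so $a^2\circ K'\sim-\kappa_1\kappa_2K''$ by~(\ref{eq:saddle}). Thus $K''$ is
  equivalent to a monotone function. A second application of the monotone
  density theorem gives $K''(\lambda)\sim K'(\lambda)/((\beta-1)\lambda)\sim
  x\psi(x)/(\beta-1)$.
\end{proof}

\end{document}
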